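# Ridgeless Consistency: A Dimension Threshold for Kernel Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression with a universal kernel can learn every bounded regression problem. We ask whether the ridge can be dropped when the labels carry no noise, and show that the answer depends on the input dimension. A continuous kernel on $[0,1]^d$ whose minimum-norm interpolant is consistent for every input distribution and every bounded target exists if and only if $d\le2$. For $d\ge3$, every kernel has a noiseless problem with a continuous target on which its test error is almost surely unbounded. For $d\le2$, we construct one fixed kernel that also tolerates noise. Its asymptotic risk is at most twice the Bayes risk for all distributions with bounded labels, and equals the Bayes risk whenever the inputs have a density. After clipping, an explicit mixture of Laplace kernels has both guarantees in every dimension.

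## 1. Introduction

This paper determines when kernel interpolation is universally consistent. Interpolation is the ridgeless limit of kernel ridge regression and the posterior mean of a noise-free Gaussian process. It is the standard method when observations are exact.

Two nearby methods have distribution-free guarantees. Kernel ridge regression with a universal kernel and a suitable ridge is universally consistent (Steinwart and Christmann, 2008). The nearest neighbor rule, which interpolates, has asymptotic squared risk at most twice the Bayes risk, so it is consistent without noise (Cover, 1968; Stone, 1977). To our knowledge, it was open whether any fixed kernel in dimension $d\ge2$ makes interpolation universally consistent, even without noise.

We settle this question in every dimension. Our contributions are as follows.

- In Section 4, we define *slow kernels*, which spread their variance over very many length scales. Theorem 4.2 constructs one in the plane with an additional coercivity property.
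- In Section 5, we compare the inverse Gram matrix of a slow kernel with that of an ultrametric. Theorem 5.2 deduces a leave-one-out inequality that holds on every point set.
- In Section 6, Theorem 6.1 proves the nearest neighbor risk bound for kernel interpolation, together with benign overfitting for a fixed kernel. Theorem 6.2 shows that every kernel can diverge when $d\ge3$. Corollary 6.3 states the resulting threshold.

## 2. Related Work

### 2.1 Interpolation of Noisy Labels

In fixed dimension, interpolation is inconsistent for the Laplace kernel (Rakhlin and Zhai, 2019), for Sobolev kernels (Buchholz, 2022; Haas et al., 2023), and for periodic kernels under spectral assumptions (Beaglehole et al., 2023). These results use label noise and cover particular classes of kernels. Theorem 6.2 needs no noise and covers all continuous kernels.

Haas et al. (2023) obtain consistency by adding to a smooth kernel a spike that narrows with the sample size. Theirs is the construction closest to ours. Our kernel does not depend on the sample size or on the distribution. Barely summable spectra give benign overfitting for independent features (Bartlett et al., 2020), and Mallinar et al. (2022) predict the same for kernels under a universality ansatz. Outside kernel machines, the singular local average of Devroye et al. (1998) interpolates and is consistent for inputs with a density.

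### 2.2 Interpolation Without Noise

Yakowitz and Szidarovszky (1985) claimed that kriging with suitable kernels is pointwise consistent for all continuous targets. Vazquez and Bect (2010) found a gap in the proof and showed that the claim requires bounded Lebesgue constants. Such bounds are known for certain kernels on quasi-uniform designs (Hangelbroek et al., 2010), and for the Laplace kernel on the line (Song et al., 2013). We study the statistical form of the question, with i.i.d. inputs and with error measured under the input distribution.

### 2.3 Weightings of Similarity Matrices

A solution of $Uw=\mathbf 1$ is called a *weighting* of the similarity matrix $U$, and its sum is the *magnitude* (Leinster, 2013). Torkamani et al. (2026) show that repeating a point only divides its weight among the copies. Lemma B.1 gives an approximate counterpart for near-repetitions, where the division follows the weighting of an ultrametric matrix. Appendix D uses the variational formula for magnitude (Leinster, 2013, Proposition 2.4.3), with a general function in place of $\mathbf 1$.

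## 3. Preliminaries

Let $Q=[0,1]^d$. A *kernel* is a continuous, symmetric, strictly positive definite function $K:Q\times Q\to\mathbb R$. Its reproducing kernel Hilbert space is $H$, with norm $\|\cdot\|$. For a finite set $D$ with Gram matrix $K_D$, the interpolant of $y\in\mathbb R^D$ is
$$P_Dy(x)=K(x,D)K_D^{-1}y.$$
On $H$, the map $P_D$ is the orthogonal projection onto $\operatorname{span}\{K(\cdot,a):a\in D\}$. Requiring strict definiteness loses nothing: if $K_D$ is singular, some target on $D$ cannot be fitted at all.

Let $(X_i,Y_i)$ be i.i.d. copies of $(X,Y)\in Q\times[-1,1]$, with $X\sim\rho$. Write
$$f(x)=\mathbb E[Y\mid X=x],\qquad \sigma^2(x)=\operatorname{Var}(Y\mid X=x),\qquad R^*=\mathbb E\,\sigma^2(X).$$
The squared risk of a predictor $g$ is $R^*+\mathcal E(g)$, where $\mathcal E(g)=\|g-f\|^2_{L^2(\rho)}$.

**Definition 3.1 (Ridgeless Consistency).** The estimator $\hat f_n$ is $P_D\bar y$, where $D=\{X_1,\dots,X_n\}$ and $\bar y_a$ is the average label observed at $a$. This is the limit of kernel ridge regression as the ridge tends to zero. The kernel is *universally consistent without noise* if $\mathbb E\,\mathcal E(\hat f_n)\to0$ for every distribution with $R^*=0$.

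We use the following theorem of Martínez et al. (1994).

**Theorem 3.2 (Ultrametric Matrices).** Let $U$ be symmetric with unit diagonal. Suppose that $0\le U_{ab}<1$ for $a\ne b$, and that $U_{ab}\ge\min(U_{ac},U_{cb})$ for all $a,b,c$. Then $U$ is positive definite, $M=U^{-1}$ has nonpositive off-diagonal entries, and $w=M\mathbf 1$ has positive entries.

Expanding $(MU)_{aa}=1$ therefore gives
$$w_a+\sum_{b\ne a}|M_{ab}|(1-U_{ab})=1.\tag{1}$$

Constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the kernel and on $d$.

## 4. Slow Kernels

Fix an integer $t_1\ge20$, put $t_{k+1}=2^{t_k}$, and define
$$\bar\beta_j=\sum_{k\ge1}\frac1{k(k+1)}\cdot\frac{t_k}{(t_k+j)(t_k+j+1)},\qquad j\ge0.$$
These weights sum to one, and their tails decay like $1/\log^*j$.

**Definition 4.1 (Slow Kernel).** A kernel is *slow* if $H$ is dense in $C(Q)$ and
$$K(x,x')=\sum_{j\ge0}\beta_j\kappa_j(x-x'),\qquad c\bar\beta_j\le\beta_j\le C\bar\beta_j,$$
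where each $\kappa_j$ is an even positive semidefinite function with
$$\kappa_j(0)=1,\qquad \operatorname{Lip}(\kappa_j)\le C2^j,\qquad |\kappa_j(z)|\le \frac{C}{2^j|z|}.$$

The Laplace mixture
$$K(x,x')=\sum_{j\ge0}\bar\beta_j\exp(-2^j|x-x'|)\tag{2}$$
is slow in every dimension. Its space $H$ is dense because it contains that of the Laplace kernel. In the plane we can ask for more.

**Theorem 4.2.** If $t_1$ is a sufficiently large absolute constant, there is a radial kernel on $\mathbb R^2$ that is slow on $[0,1]^2$ and has the following property. For every $u$ in its Hilbert space, $u^3$ also lies in that space, and
$$\langle u,u^3\rangle\ge c\|u\|_\infty^4.$$

We call this kernel the *planar kernel*.

## 5. Properties

Throughout this section, $K$ is slow, $N$ is sufficiently large, and $S\subset Q$ has at most $N$ points. All estimates are uniform in $S$. Put
$$\tau_j=\sum_{i\ge j}\beta_i,\qquad J=N^3,\qquad \tau=\tau_J,\qquad j_N=\lfloor\log_2\log_2N\rfloor,\qquad r_N=2^{-j_N}.$$
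The weights are chosen so that $\tau_{j_N}/\tau\to1$. The scales between $r_N$ and $2^{-J}$ thus carry a vanishing share of the local variance. Below $2^{-J}$, the kernel is nearly ultrametric on any $N$ points.

### 5.1 Comparison with an Ultrametric

For distinct $a,b\in S$, let $\ell(a,b)$ be the largest integer $j$ such that a chain in $S$ with steps of length at most $2^{-j}$ joins $a$ to $b$. Put $\ell(a,a)=\infty$. The classes of the relation $\ell\ge J$ are called *clusters*. Define
$$U_{ab}=\frac1\tau\sum_{J\le j\le\ell(a,b)}\beta_j,\qquad E=\frac{K_S}{\tau}-U,\qquad \|\nu\|_U^2=\nu^\top U\nu.$$
The matrix $U$ vanishes between clusters. It satisfies the hypotheses of Theorem 3.2, as do its principal submatrices.

**Proposition 5.1.** With $\epsilon=C/N^2$, the following hold.

1. If $a,b$ share a cluster, then $|E_{az}-E_{bz}|\le\epsilon(1-U_{ab})$ for all $z\in S$.
2. For all $\nu\in\mathbb R^S$, we have $\|\nu\|_U^2\le\nu^\top K_S\nu/\tau+\epsilon\|\nu\|_1^2$.
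3. If $|a-b|\le2r_N$, then $E_{ab}=\tau^{-1}\sum_{j<J}\beta_j+o(1)$.

### 5.2 Leave-One-Out Stability

For $x\in S$, define the weights $\lambda^x\in\mathbb R^S$ by $P_{S\setminus\{x\}}y(x)=\lambda^x\cdot y$, and put $\nu^x=e_x-\lambda^x$. The normal equations give
$$K_S\nu^x=V_xe_x,\qquad V_x=(\nu^x)^\top K_S\nu^x=\min\{\nu^\top K_S\nu:\nu_x=1\}.$$
The corresponding weights for $U$ are $\pi^x=e_x-Me_x/M_{xx}$, where $M=U^{-1}$. Call $x$ *crowded* if another point of $S$ lies within distance $r_N$ of it, and *isolated* otherwise.

**Theorem 5.2.** The leave-one-out weights have the following properties.

1. **Locality.** The vector $\pi^x$ is nonnegative and supported on the other points of the cluster of $x$. Moreover, $\sum_a\pi^x_a\le1$ and $\sum_x\pi^x_a\le2$.
2. **Small variance.** If $x$ is crowded, then $V_x\le3\tau$.
3. **Stability.** For all $y\in\mathbb R^S$, we have $\sum_{x\text{ crowded}}(\nu^x\cdot y)^2\le C\|y\|_2^2$.
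4. **Approximation.** We have $\sum_{x\text{ crowded}}\|\lambda^x-\pi^x\|_2^2=o(N)$.

Part 3 plays the role of Stone's (1977) first condition. It allows a measurable target to be replaced by a smooth one.

### 5.3 Isolated Points

There are only $O(\log^dN)$ isolated points, but a prediction of size $\sqrt N$ at one of them already contributes a constant to the risk. This is where the dimension matters.

**Theorem 5.3.** If $x$ is isolated, then $\|\lambda^x\|_1\le C\sqrt N\log N$. For the planar kernel, $\|\lambda^x\|_1\le C(N\log N)^{1/4}$.

## 6. Application: Universal Consistency

Call $\rho$ *diffuse* if $\rho(B(x,r))=O(1/\log(1/r))$ as $r\to0$, for $\rho$-almost every $x$. The implied constant may depend on $x$. By Lebesgue differentiation, every distribution with a density is diffuse.

**Theorem 6.1.** Let $K$ be slow, and suppose that one of the following holds.

- (a) $d\le2$ and $K$ is the planar kernel.
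- (b) The predictions of $\hat f_n$ are clipped to $[-1,1]$.
- (c) There are $c,s>0$ with $\rho(B(x,r))\ge cr^s$ for all $x\in\operatorname{supp}\rho$ and $r\le1$.

Then
$$\limsup_{n\to\infty}\mathbb E\,\mathcal E(\hat f_n)\le R^*.$$
If $\rho$ is also diffuse, then $\mathbb E\,\mathcal E(\hat f_n)\to0$.

For $d=1$, we regard the interval as an edge of the square. By (c), the fixed kernel (2) overfits benignly, without clipping, on uniform inputs in every dimension. By (b), the sign of its interpolant is a Bayes-consistent classifier for labels $\pm1$ whenever the inputs have a density.

For $d\ge3$, no choice of kernel removes the need for a condition such as (b) or (c).

**Theorem 6.2.** Let $d\ge3$ and let $K$ be any kernel on $Q$. There are a distribution $\rho$ and a continuous $f:Q\to[-1,1]$ such that, with exact labels $Y_i=f(X_i)$,
$$\limsup_{n\to\infty}\mathcal E(\hat f_n)=\infty\quad\text{almost surely}.$$
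Moreover, $\mathcal E(\hat f_n)$ does not tend to zero in probability.

**Corollary 6.3.** A kernel on $[0,1]^d$ that is universally consistent without noise exists if and only if $d\le2$.

## 7. Conclusion

A fixed kernel can match the distribution-free guarantee of the nearest neighbor rule exactly in dimensions one and two. In higher dimensions, rare and very large predictions prevent this, and clipping restores the guarantee for slow kernels.

The positive results are asymptotic, and slow kernels are much rougher than those used in practice. The distribution in Theorem 6.2 is purely atomic. We do not know whether it can always be given a density, or whether the factor two in the risk bound is optimal.

## References

- Bartlett, Long, Lugosi and Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Beaglehole, Belkin and Pandit (2023). On the inconsistency of kernel ridgeless regression in fixed dimensions. *SIAM J. Math. Data Sci.*
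- Buchholz (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.
- Cover (1968). Estimation by the nearest neighbor rule. *IEEE Trans. Inf. Theory*.
- Devroye, Györfi and Krzyżak (1998). The Hilbert kernel regression estimate. *J. Multivariate Anal.*
- Haas, Holzmüller, von Luxburg and Steinwart (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.
- Hangelbroek, Narcowich and Ward (2010). Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.*
- Hurewicz and Wallman (1941). *Dimension Theory*. Princeton.
- Leinster (2013). The magnitude of metric spaces. *Doc. Math.*
- Lions and Villani (1995). Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris*.
- Mallinar, Simon, Abedsoltan, Pandit, Belkin and Nakkiran (2022). Benign, tempered, or catastrophic: A taxonomy of overfitting. *NeurIPS*.
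- Martínez, Michon and San Martín (1994). Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM J. Matrix Anal. Appl.*
- Rakhlin and Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Song, Zhang and Hickernell (2013). Reproducing kernel Banach spaces with the $\ell^1$ norm. *Appl. Comput. Harmon. Anal.*
- Steinwart and Christmann (2008). *Support Vector Machines*. Springer.
- Stone (1977). Consistent nonparametric regression. *Ann. Statist.*
- Torkamani, Gouk and Sarkar (2026). Magnitude distance: A geometric measure of dataset similarity. arXiv preprint.
- Vazquez and Bect (2010). Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479.
- Yakowitz and Szidarovszky (1985). A comparison of kriging with nonparametric regression methods. *J. Multivariate Anal.*

## A. Proofs: Slow Kernels

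**Lemma A.1.** Every slow kernel satisfies
$$\sum_j\beta_j2^{-|j-i|}\le\frac{C\tau_{i+1}}{i+1}\quad(i\ge0),\qquad \frac{\tau_{j_N}}{\tau}\to1,\qquad \frac1\tau\le C\log N.$$

*Proof.* Put $\gamma=2/t_1\le1/10$. Termwise comparison gives
$$\bar\beta_{j+1}\le\bar\beta_j\le(1+\gamma)\bar\beta_{j+1}.\tag{3}$$
The tails telescope to
$$\bar\tau_j=\sum_{i\ge j}\bar\beta_i=\sum_k\frac1{k(k+1)}\cdot\frac{t_k}{t_k+j}.$$
Hence $\bar\beta_i\le\bar\tau_{i+1}/(i+1)$, and the first claim follows from (3).

Suppose $t_k\le j<t_{k+1}$. The ratio $t_l/(t_l+j)$ is at most $t_{k-1}/t_k$ for $l<k$, and at least $1-t_{k+1}/t_{k+2}$ for $l\ge k+2$. Thus $\bar\tau_j=1/k+O(k^{-2})$. If $t_k\le j_N<t_{k+1}$, then $N<t_{k+3}$ and $J<t_{k+4}$. Therefore $\tau_{j_N}-\tau=O(k^{-2})$ and $\tau\ge c/k$, which give the other two claims. ∎

The next proof adapts the Stroock–Varopoulos inequality for Dirichlet forms to a form of slightly higher order. Step 2 is a difference analogue of an inequality of Lions and Villani (1995).

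*Proof of Theorem 4.2.*

**Step 1: The kernel.** Let $W(r)=1/\bar\beta_j$ for $2^{-j-1}<r\le2^{-j}$, and $W(r)=1/\bar\beta_0$ for $r>1$. On $\mathbb R^2$, put $dm(h)=W(|h|)|h|^{-4}dh$ and $\Delta_hu=u(\cdot+h)-u$. Define
$$\|u\|^2=\|u\|_{L^2}^2+\int\|\Delta_h^2u\|_{L^2}^2\,dm(h)=\frac1{4\pi^2}\int A(\xi)|\hat u(\xi)|^2d\xi,$$
where $A(\xi)=1+16\int\sin^4(h\cdot\xi/2)\,dm(h)$.

Take a smooth, radial, nonnegative dyadic partition of unity $(\chi_j)_{j\ge0}$. Here $\chi_0$ is supported in $|\xi|\le2$, and $\chi_j$ is supported in $2^{j-1}\le|\xi|\le2^{j+1}$ for $j\ge1$. On the support of $\chi_j$,
$$c4^j/\bar\beta_j\le A\le C4^j/\bar\beta_j,\qquad|\nabla A|\le C2^j/\bar\beta_j.$$
For the upper bounds, dominate the integrands by $C\min(1,2^j|h|)^4$ and $C|h|\min(1,2^j|h|)^3$, and sum over dyadic shells using (3). For the lower bound, keep only the shell $|h|\asymp2^{-j}$, or use $A\ge1$ when $j=0$.

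Thus $1/A$ is positive and integrable. Its inverse Fourier transform is a continuous, strictly positive definite reproducing kernel for this norm. The space contains $C_c^\infty$, so its restrictions are dense in $C(Q)$.

Write the inverse transform of $\chi_j/A$ as $\beta_j\kappa_j$, with $\kappa_j(0)=1$. Then $\beta_j\asymp\bar\beta_j$ and $\operatorname{Lip}(\kappa_j)\le2^{j+1}$. One integration by parts gives
$$\beta_j|z||\kappa_j(z)|\le C\|\nabla(\chi_j/A)\|_{L^1}\le C2^{-j}\bar\beta_j.$$
The kernel is therefore slow.

**Step 2: A difference inequality.** By (3) and a change of variables, every $F\ge0$ and $r>0$ satisfy
$$\int_{|h|>r}F(2h)\,dm(h)\le4(1+\gamma)\int_{|h|>r}F(h)\,dm(h).\tag{4}$$
Let $\Psi(p,q)=(p-q)^4/(p^2+q^2)$, with $\Psi(0,0)=0$. For $s=(p+q)/2$,
$$2\Psi(p,s)+2\Psi(s,q)\le\tfrac45\Psi(p,q).$$
Indeed, by homogeneity we may take $p=s+1$ and $q=s-1$. The inequality then reads $22s^4-15s^2+3\ge0$, which holds because $15^2<4\cdot22\cdot3$.

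The function $\sqrt\Psi$ is Lipschitz, since it is homogeneous of degree one and smooth away from the origin. Consequently, for all real $p,s,q$,
$$2\Psi(p,s)+2\Psi(s,q)\le\tfrac56\Psi(p,q)+C(p-2s+q)^2,$$
with $C$ absolute. For $v\in H$, put $I_v(h)=\int\Psi(v(z),v(z+h))\,dz$, which is at most $8\|v\|_{L^2}^2$. Then
$$4I_v(h)\le\tfrac56I_v(2h)+C\|\Delta_h^2v\|_{L^2}^2.$$
Integrate over $|h|>r$, where $m$ is finite, and apply (4). Since $\frac{10}3(1+\gamma)\le\frac{11}3$, the first term on the right can be absorbed. Letting $r\to0$ gives
$$\int I_v\,dm\le C_*\|v\|^2,\tag{5}$$
where $C_*$ is absolute and in particular independent of $t_1$.

**Step 3: Coercivity.** Let $u\in H$, so that $u$ is bounded. If $F(s)$ is $s^3$ or $s|s|$, then
$$|\Delta_h^2F(u)(z)|\le C_u\big(|\Delta_h^2u(z)|+|\Delta_hu(z)|^2+|\Delta_hu(z+h)|^2\big).$$
Since $\int|\Delta_hu|^4\le2\|u\|_\infty^2I_u(h)$, inequality (5) shows that $u^3$ and $v=u|u|$ belong to $H$.

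Put $\Gamma(p,q)=(p-q)(p^3-q^3)-\frac34(p|p|-q|q|)^2$. This equals $(p-q)^4/4$ when $pq\ge0$, and $(p-q)^4/4-3p^2q^2$ otherwise. We also have $\big|p|p|-q|q|\big|\ge|p-q|(|p|+|q|)/2$. Hence
$$0\le\Gamma(p,q)\le4\Psi(p|p|,q|q|).$$
So $G(h)=\int\Gamma(u(z),u(z+h))\,dz$ satisfies $0\le G\le4I_v$.

For $g_1,g_2\in L^2$, Plancherel's theorem gives
$$\int\Delta_h^2g_1\,\Delta_h^2g_2=4\int\Delta_hg_1\,\Delta_hg_2-\int\Delta_{2h}g_1\,\Delta_{2h}g_2.$$
Using this identity, then (4) and (5),
$$\langle u,u^3\rangle-\tfrac34\|v\|^2=\tfrac14\int u^4+\lim_{r\to0}\int_{|h|>r}\big(4G(h)-G(2h)\big)\,dm\ge-16\gamma C_*\|v\|^2.$$
Choose $t_1$ so that $16\gamma C_*\le1/4$. Then $\langle u,u^3\rangle\ge\|v\|^2/2$. Finally, $\|u\|_\infty^4=\|v\|_\infty^2\le K(0,0)\|v\|^2$. ∎

## B. Proofs: Leave-One-Out Weights

*Proof of Proposition 5.1.* For $a\ne z$ and $\ell=\ell(a,z)$, we have $2^{-\ell-1}<|a-z|\le N2^{-\ell}$. Hence
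$$|\kappa_j(a-z)-\mathbf 1\{j\le\ell\}|\le CN2^{-|j-\ell|}.\tag{6}$$

For part 1, let $a\ne b$ and $i=\ell(a,b)\ge J$. Then $1-U_{ab}=\tau_{i+1}/\tau$. There are two cases.

- Suppose $\ell(a,z)<i$. Then $\ell(b,z)=\ell(a,z)$, so $U_{az}=U_{bz}$. Both points are farther than $2^{-i}$ from $z$, and $|a-b|\le N2^{-i}$. Thus $|\kappa_j(a-z)-\kappa_j(b-z)|\le CN2^{-|j-i|}$. Lemma A.1 gives $\tau|E_{az}-E_{bz}|\le CN\tau_{i+1}/J$.
- Suppose $\ell(a,z)\ge i$. Then $\ell(b,z)\ge i$ as well. By (6) and Lemma A.1, both $\tau E_{az}$ and $\tau E_{bz}$ lie within $CN\tau_{i+1}/J$ of $\sum_{j<J}\beta_j$. Diagonal entries equal this sum exactly.

For part 2, split $K=K_{<J}+K_{\ge J}$ according to the index $j$. By (6) and Lemma A.1 with $i=\max(\ell,J)$, every entry of $K_{\ge J}-\tau U$ on $S$ has absolute value at most $CN\tau/J$. The kernel $K_{<J}$ is positive semidefinite, so the claim follows.

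Part 3 follows from the same entrywise bound, because for $|a-b|\le2r_N$,
$$\sum_{j<J}\beta_j|1-\kappa_j(a-b)|\le C\sum_{j<j_N}\beta_j2^{j-j_N}+2(\tau_{j_N}-\tau)=o(\tau).\qquad∎$$

**Lemma B.1.** Let $D\subseteq S$ and $\nu\in\mathbb R^S$. Let $\zeta=U_D^{-1}(E\nu)|_D$, extended by zero. There is a vector $\tilde\zeta$, supported on $D$ and of one sign on each cluster, with $\|\zeta-\tilde\zeta\|_1\le C\|\nu\|_1/N$. Moreover,
$$\|\zeta\|_2\le\|\zeta\|_U+CN^{-1/2}\|\nu\|_2.$$

*Proof.* In this proof, $M$ and $w$ refer to $U_D$. The matrix $M$ is block diagonal over the clusters. With $F=E\nu$,
$$\zeta_a=w_aF_a+\sum_{b\ne a}|M_{ab}|(F_a-F_b).$$
Choose a point $a_0$ in each cluster, and put $\tilde\zeta_a=w_aF_{a_0}$ for the points $a\in D$ of that cluster. Proposition 5.1(1) and identity (1) give $|\zeta_a-\tilde\zeta_a|\le\epsilon\|\nu\|_1$. This proves the first claim.

Every term $\tilde\zeta_aU_{ab}\tilde\zeta_b$ is nonnegative, so $\|\tilde\zeta\|_2\le\|\tilde\zeta\|_U$. Both norms are dominated by $\|\cdot\|_1$. Hence $\|\zeta\|_2\le\|\zeta\|_U+2\|\zeta-\tilde\zeta\|_1$. Now use $\|\nu\|_1\le\sqrt N\|\nu\|_2$. ∎

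From now on, $M=U^{-1}$ and $w=M\mathbf 1$.

**Lemma B.2.** If $K_S\nu=\tau v$, then $\|\nu\|_2\le C(\|v\|_2+\|Mv\|_2)$.

*Proof.* We have $\nu=Mv-\zeta$, where $\zeta=ME\nu$. By Proposition 5.1(2),
$$\|\zeta\|_U\le\|Mv\|_U+\|\nu\|_U\le(v\cdot Mv)^{1/2}+(\nu\cdot v)^{1/2}+CN^{-1/2}\|\nu\|_2.$$
Lemma B.1 with $D=S$ now gives
$$\|\nu\|_2\le\|Mv\|_2+(\|v\|_2\|Mv\|_2)^{1/2}+(\|\nu\|_2\|v\|_2)^{1/2}+CN^{-1/2}\|\nu\|_2.$$
For large $N$, the terms containing $\|\nu\|_2$ can be absorbed into the left side. ∎

*Proof of Theorem 5.2.* Put $\eta^x=e_x-\pi^x=Me_x/M_{xx}$ and $q_x=\min_{a\ne x}(1-U_{xa})$, with $q_x=1$ if $S=\{x\}$. Identity (1) gives $q_xM_{xx}\le1$. Also, $1/M_{xx}$ is the least value of $\|\nu\|_U^2$ subject to $\nu_x=1$. Testing $e_x$ and $e_x-e_a$, we obtain
$$q_x\le1/M_{xx}\le\min(1,2q_x).\tag{7}$$

**Locality.** The signs, supports and row sums follow from Theorem 3.2 and the block structure. By (7) and (1),
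$$\sum_x\pi^x_a=\sum_{x\ne a}\frac{|M_{xa}|}{M_{xx}}\le2\sum_{x\ne a}|M_{xa}|(1-U_{xa})\le2.$$

**Small variance.** We show that $V_x\le3\tau q_x$ for crowded $x$, by testing $e_x-e_a$. If the cluster of $x$ contains another point, choose $a$ attaining $q_x$. Proposition 5.1(1) gives $V_x\le(2+2\epsilon)\tau q_x$. Otherwise $q_x=1$, and we choose $a$ within distance $r_N$ of $x$. Proposition 5.1(3) gives $V_x\le(2+o(1))\tau$.

**Stability.** The matrix $(\eta^x_a)$ has absolute row sums at most $2$ and absolute column sums at most $3$. Its operator norm is therefore at most $\sqrt6$.

Let $\alpha$ be supported on the crowded points, and put $\nu=\sum_x\alpha_x\nu^x$. Then $K_S\nu=\tau v$ with $v_x=\alpha_xV_x/\tau$, and
$$Mv=\sum_x\alpha_x\frac{V_xM_{xx}}\tau\,\eta^x.$$
By the previous step and (7), $\|v\|_2\le3\|\alpha\|_2$ and $\|Mv\|_2\le3\sqrt6\|\alpha\|_2$. Lemma B.2 gives $\|\nu\|_2\le C\|\alpha\|_2$, and duality proves the claim. In particular, $\|\nu^x\|_2\le C$ for crowded $x$.

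**Approximation.** Each cluster has diameter at most $N2^{-J}\le r_N/2$. We can therefore divide $S$ into $O(r_N^{-d})=O(\log^dN)$ groups of diameter at most $2r_N$, each a union of clusters.

For a group $G$, let $w_G=M\mathbf 1_G$ be the restriction of $w$ to $G$, and let $m_G$ be its sum. For $x\in G$, put $\theta_x=w_x^2/(m_GM_{xx})$. Since $w_x\le M_{xx}$, we have $\sum_{x\in G}\theta_x\le1$. Thus $\theta_x\le N^{-1/2}$ for all but $o(N)$ points. Each exceptional crowded point contributes at most $C$ to the sum in part 4.

Consider any other crowded point $x$, and put
$$\mu=\eta^x-\frac{w_x}{m_GM_{xx}}\,w_G.$$
This vector is supported on $G$. Using $Uw_G=\mathbf 1_G$, we find
$$\sum_a\mu_a=0,\qquad\|\mu\|_1\le3,\qquad\mu_x=1-\theta_x,\qquad\|\mu\|_U^2=\frac{1-\theta_x}{M_{xx}}.$$
Proposition 5.1(3) gives $\mu^\top E\mu=o(1)$. Testing $\mu/\mu_x$ then shows that $V_x/\tau\le1/M_{xx}+o(1)$.

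Let $\zeta=\lambda^x-\pi^x=\eta^x-\nu^x$ and $D=S\setminus\{x\}$. Both $U\eta^x$ and $(U+E)\nu^x$ vanish on $D$, and $\zeta_x=0$. Therefore
$$\zeta=U_D^{-1}(E\nu^x)|_D,\tag{8}$$
and $\zeta$ is $U$-orthogonal to $\eta^x$. By Proposition 5.1(2),
$$\|\zeta\|_U^2=\|\nu^x\|_U^2-\frac1{M_{xx}}\le\frac{V_x}\tau-\frac1{M_{xx}}+\frac CN\le o(1).$$
Lemma B.1 gives $\|\zeta\|_2=o(1)$, uniformly in $x$ and $S$. ∎

*Proof of Theorem 5.3.* An isolated point $x$ forms its own cluster, so $Me_x=e_x$ and $\pi^x=0$. Lemma B.2 gives $\|\nu^x\|_2\le CV_x/\tau\le C\log N$. This proves the first bound.

For the planar kernel, let $D=S\setminus\{x\}$. Identity (8) holds for every point of $S$, so Lemma B.1 applies to $\zeta=\lambda^x$. Choose $y\in\{\pm1\}^D$, constant on clusters, with $y\cdot\tilde\zeta=\|\tilde\zeta\|_1$. Then
$$\|\lambda^x\|_1\le y\cdot\lambda^x+\frac CN(1+\|\lambda^x\|_1).$$
For large $N$ this gives $\|\lambda^x\|_1\le2u(x)+1$, where $u=P_Dy$.

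Extend $y$ by $y_x=0$. Since $y$ is constant on clusters, $(My)_a=w_ay_a$, and $w_a\le1$ by (1). Lemma B.2 yields $\|K_S^{-1}y\|_2\le C\sqrt N/\tau$. Hence
$$\|u\|^2\le y^\top K_S^{-1}y\le CN\log N.$$
The function $u$ is a combination of kernel sections at $D$, and $u^3=u$ on $D$. Therefore $\langle u,u^3\rangle=\|u\|^2$. Theorem 4.2 gives $\|u\|_\infty^4\le CN\log N$. ∎

## C. Proofs: The Risk Bound

*Proof of Theorem 6.1.* Let $N=n+1$, use $X_N$ as the test point, and put
$$S=\{X_1,\dots,X_N\},\qquad\Delta=\min_{i\le n}|X_N-X_i|.$$
Clipping cannot increase the error, so we ignore it on the event $\Delta\le r_N$.

**Repeated test points.** If $\Delta=0$, the prediction is an average of labels observed at $X_N$. Given the inputs, its mean squared error is at most $\sigma^2(X_N)$.

**Crowded test points.** On the event $\mathcal A=\{0<\Delta\le r_N\}$, the point $x=X_N$ is crowded and the training inputs form the set $S\setminus\{x\}$. Given the inputs, the mean squared error is at most
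$$(\nu^x\cdot f)^2+\sum_a(\lambda_a^x)^2\sigma^2(a).\tag{9}$$
By exchangeability, every measurable $\Phi\ge0$ satisfies
$$\mathbb E[\Phi(X_N,S)\mathbf 1_{\mathcal A}]\le\frac1N\,\mathbb E\sum_{x\text{ crowded}}\Phi(x,S).\tag{10}$$

For $g\in H$, Cauchy–Schwarz gives $(\nu^x\cdot g)^2\le V_x\|g\|^2$. By (10) and Theorem 5.2(2,3), the first term of (9) contributes at most
$$6\tau\|g\|^2+C\|f-g\|_{L^2(\rho)}^2.$$
Since $\tau\to0$ and $H$ is dense in $L^2(\rho)$, this contribution tends to zero.

With $\zeta^x=\lambda^x-\pi^x$, the second term of (9) is at most
$$\sum_a\pi^x_a\sigma^2(a)+2\|\zeta^x\|_2+\|\zeta^x\|_2^2.$$
The last two summands contribute $o(1)$, by (10) and Theorem 5.2(4). The vector $\pi^x$ vanishes unless $\Delta\le2^{-J}$, and it is supported within distance $N2^{-J}$ of $x$. So for every $g\in C(Q)$,
$$\sum_a\pi^x_a\sigma^2(a)\le\sigma^2(x)\mathbf 1\{\Delta\le2^{-J}\}+|\sigma^2-g|(x)+\sum_a\pi^x_a|\sigma^2-g|(a)+o(1).$$
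By (10) and Theorem 5.2(1), the two middle terms contribute at most $3\|\sigma^2-g\|_{L^1(\rho)}$, which can be made arbitrarily small.

Combining the cases so far,
$$\mathbb E\big[(\hat f_n-f)^2(X_N)\mathbf 1\{\Delta\le r_N\}\big]\le\mathbb E\big[\sigma^2(X_N)\mathbf 1\{\Delta\le2^{-J}\}\big]+o(1).$$
The expectation on the right is at most $R^*$. If $\rho$ is diffuse, then $n\rho(B(x,2^{-N^3}))\to0$ for almost every $x$. The expectation then tends to zero by dominated convergence.

**Isolated test points.** It remains to show that the event $\Delta>r_N$ contributes $o(1)$. At most $Cr_N^{-d}$ points of $S$ are isolated. By exchangeability, the event has probability $O(\log^dN/N)$.

- In case (a), Theorem 5.3 bounds the squared error on this event by $C\sqrt{N\log N}$.
- In case (b), the squared error is at most $4$.
- In case (c), the probability is at most $\exp(-cnr_N^s)$, and Theorem 5.3 bounds the squared error by $CN\log^2N$.

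The contribution vanishes in each case. ∎

## D. Proofs: Divergence in Three Dimensions

In the next two lemmas, $K$ is a kernel on a closed three-dimensional cube $Q'$. The first lemma is a version of Nöbeling's projection argument. It uses Lebesgue's covering theorem (Hurewicz and Wallman, 1941): if no member of a finite open cover of $[0,1]^3$ meets two opposite faces, then some point lies in at least four members.

**Lemma D.1.** There are a finite set $T\subset Q'$, functions $f_0,\dots,f_3\in\operatorname{span}\{K(\cdot,z):z\in T\}$, and an injective Borel map $s:\{y\in\mathbb R^3:|y|\le2\}\to Q'$ such that
$$c\le f_0(s(y))\le C,\qquad f_i(s(y))=y_if_0(s(y))\quad(i=1,2,3).$$

*Proof.* Let $f_0$ be a kernel section, and choose a closed subcube $Q''$ on which it is positive. By strict definiteness, the ratios $K(\cdot,z)/f_0$ separate the points of $Q''$. By compactness, finitely many of them form a map $F:Q''\to\mathbb R^m$ with $|F(x)-F(x')|_\infty\ge\ell>0$ whenever $x$ and $x'$ lie on opposite faces.

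Suppose that every triple $(F_{i_1},F_{i_2},F_{i_3})$, with repetitions allowed, has nowhere dense image. For $a^1,a^2,a^3\in\mathbb R^m$, consider the three grids
$$\{u\in\mathbb R^m:u_i\in a^r_i+\ell\mathbb Z\text{ for some }i\},\qquad r=1,2,3.$$
If a point of $F(Q'')$ lies on all three grids, then $(a^1_{i_1},a^2_{i_2},a^3_{i_3})+\ell k$ lies in the image of $(F_{i_1},F_{i_2},F_{i_3})$ for some indices and some $k\in\mathbb Z^3$. These conditions define countably many closed nowhere dense subsets of $\mathbb R^{3m}$. By Baire's theorem, some choice of grids avoids them all.

The preimages of the open cells of these grids then form a finite open cover of $Q''$. Each point lies in at most three members, and no member meets two opposite faces. This contradicts the covering theorem.

Hence the image of some triple contains a ball. Translating and rescaling the triple preserves the form $f_i/f_0$, so we may assume that this ball is $\{|y|\le2\}$. Let $s(y)$ be the lexicographically least preimage of $y$. ∎

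The next lemma combines the smoothing property of the Radon transform in three dimensions with Maurey's sampling argument.

**Lemma D.2.** There are constants $c_0,C_0>0$ such that, for every $\alpha>0$ and all sufficiently large $n$, we can find:

- a function $h=\sum_{z\in T}\mu_zK(\cdot,z)$ with $\|\mu\|_1\le C_0$ and $\|h\|\le C_0$;
- $2n$ distinct points $x_i,x_i'\in Q'\setminus T$ at which $|h|\le C_0\alpha/\sqrt n$;
- functions $g_i\in\operatorname{span}\{K(\cdot,x_i),K(\cdot,x_i')\}$ whose sum $g$ satisfies
$$2\langle h,g\rangle-\|g\|^2-\sum_i\|g_i\|^2\ge c_0.\tag{11}$$

*Proof.* Put $\psi(y)=K(\cdot,s(y))/f_0(s(y))$ for $|y|\le1$, and $\psi(y)=0$ otherwise. Then $\psi\in L^2(\mathbb R^3;H)$. Let $\delta=\alpha/\sqrt n\le1/4$.

Choose $\theta\in\mathbb S^2$ and $t\in[-1/4,1/4]$ uniformly and independently, and set $h=\sum_{i=1}^3\theta_if_i-tf_0$. Its coefficients and norm are bounded uniformly in $(\theta,t)$, and
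$$h(s(y))=(\theta\cdot y-t)f_0(s(y)).$$
Let $Z$ be uniform on the cylinder
$$\{y:t<\theta\cdot y<t+\delta,\ |y-(\theta\cdot y)\theta|\le1\},$$
which has volume $\pi\delta$. Put $G=\psi(Z)-\psi(Z-\delta\theta)$. We need three estimates.

First, $\langle h,G\rangle\ge0$, and it equals $\delta$ when both $Z$ and $Z-\delta\theta$ lie in the unit ball. This event has probability at least $3/4$. So $\mathbb E\langle h,G\rangle\ge\delta/2$.

Second, let $R_\theta(u)$ be the integral of $\psi$ over the plane $\theta\cdot y=u$. Then
$$\bar G:=\mathbb E[G\mid\theta,t]=\frac1{\pi\delta}\int_t^{t+\delta}\big(R_\theta(u)-R_\theta(u-\delta)\big)du.$$
The Fourier transform of $R_\theta$ is $r\mapsto\hat\psi(r\theta)$. By Cauchy–Schwarz, Plancherel's theorem and polar coordinates in $\mathbb R^3$,
$$\mathbb E\|\bar G\|^2\le C\delta^2\int_{\mathbb S^2}\int_{\mathbb R}r^2\|\hat\psi(r\theta)\|^2\,dr\,d\theta=2C\delta^2\|\hat\psi\|_{L^2}^2=:C_1\delta^2.$$

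Third, integrating in $t$ gives
$$\mathbb E\|G\|^2\le C\sup_\theta\|\psi-\psi(\cdot-\delta\theta)\|_{L^2}^2.$$
This tends to zero by continuity of translation in $L^2$. For large $n$, it is at most $\alpha^2=n\delta^2$.

Given $(\theta,t)$, draw $n$ independent copies $(Z_i,G_i)$. Put
$$x_i=s(Z_i),\qquad x_i'=s(Z_i-\delta\theta),\qquad g_i=\frac{b\,G_i}{n\delta},\qquad b=\frac1{2(C_1+2)}.$$
The expectation of the left side of (11) is at least $b-b^2(C_1+2)=b/2=:c_0$. Almost surely the points are distinct and avoid $T$, since $s$ is injective. At each of them $|h|\le C\delta$. Some realization therefore has all the required properties. ∎

*Proof of Theorem 6.2.* Choose closed three-dimensional cubes $Q_1,Q_2,\ldots\subset Q$ with pairwise disjoint open neighborhoods, and a point $x_0$ outside these neighborhoods. We construct $\rho$ in stages, starting from $D_0=\{x_0\}$ and $N_0=1$.

**Stage $k$.** The conditional kernel
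$$K_k(x,x')=K(x,x')-K(x,D_{k-1})K_{D_{k-1}}^{-1}K(D_{k-1},x')$$
is continuous and strictly positive definite on $Q_k$. Apply Lemmas D.1 and D.2 to it. This fixes a set $T_k$ and constants $c_0,C_0$. We then choose parameters $L\ge1$, $\alpha$ and $n$, in that order, as specified below.

Let $S_k$ be the set of $2n$ points from Lemma D.2, and put
$$D_k=D_{k-1}\cup S_k\cup T_k,\qquad q_k=\frac{2^{-k-2}}{N_{k-1}},\qquad N_k=\left\lceil\frac{2nL}{q_k}\right\rceil>N_{k-1}.$$
Spread mass $q_k$ uniformly on $S_k$, and mass $2^{-k-2}/N_k\le q_k$ uniformly on $T_k$. All stages together use mass at most $1/2$. The remainder goes to $x_0$.

Let $\varphi_k:Q\to[-1,1]$ be continuous, vanish outside the neighborhood of $Q_k$, and equal $\sqrt n\,h/(C_0\alpha)$ on $S_k$.

**Choice of $L$.** Let $S_k'$ be the set of points of $S_k$ that appear among the first $N_k$ inputs. Let $g_{\rm miss}$ be the sum of those $g_i$ whose pair of points is not contained in $S_k'$. A given pair is incomplete with probability $p_1\le2e^{-L}$. Two given pairs are both incomplete with a probability $p_2\le p_1$ that does not depend on the pairs.

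Inequality (11) implies
$$\langle h,g\rangle\ge c_0/2,\qquad\|g\|\le2C_0,\qquad\|g\|^2+\sum_i\|g_i\|^2\le4C_0^2.$$
Hence
$$\mathbb E\|g_{\rm miss}\|^2=p_2\|g\|^2+(p_1-p_2)\sum_i\|g_i\|^2\le8C_0^2e^{-L}.$$
Choose $L$ so that $\|g_{\rm miss}\|\le c_0/(4C_0)$ with probability at least $1-2^{-k}$.

**Choice of $\alpha$.** Suppose that this bound holds, and let $P$ denote $K_k$-interpolation on $S_k'$. The function $g'=g-g_{\rm miss}$ lies in the range of $P$, and $\langle h,g'\rangle\ge c_0/4$. Therefore
$$C_0\max_{z\in T_k}|Ph(z)|\ge\langle Ph,h\rangle=\|Ph\|^2\ge\frac{\langle h,g'\rangle^2}{\|g'\|^2}\ge c_1,$$
where $c_1>0$ depends only on $c_0$ and $C_0$. The function $B_k=2^{-k}P\varphi_k$ thus satisfies
$$\|B_k\|_{L^2(\rho)}^2\ge\frac{2^{-k-2}}{N_k|T_k|}\cdot\frac{4^{-k}c_1^2\,n}{C_0^4\,\alpha^2}.$$
Since $n/N_k\ge q_k/(3L)$, we can choose $\alpha$, independently of $n$, so that the right side is at least $k^2$.

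**Choice of $n$.** Take $n$ large enough for Lemma D.2, and large enough that the first $N_k$ inputs contain all of $D_{k-1}$ with probability at least $1-2^{-k}$.

**Conclusion.** The probability that the first $N_k$ inputs meet $T_k$ or a later stage is at most
$$2^{-k-2}+N_k\sum_{l>k}2q_l\le2^{-k}.$$
By the Borel–Cantelli lemma, almost surely the following holds for all large $k$: the set of the first $N_k$ inputs is $D_{k-1}\cup S_k'$, and $\|B_k\|_{L^2(\rho)}\ge k$.

The function $B_k$ is a combination of sections of $K$ at this set. It vanishes on $D_{k-1}$ and equals $2^{-k}\varphi_k$ on $S_k'$. It is therefore the $K$-interpolant of $2^{-k}\varphi_k$ on these inputs.

Let $f=\sum_k\varepsilon_k2^{-k}\varphi_k$, where the $\varepsilon_k$ are independent uniform signs, independent of the inputs. Every such $f$ is continuous and bounded by $1$. For large $k$,
$$\hat f_{N_k}=A_k+\varepsilon_kB_k,$$
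where $A_k$ depends only on the inputs and on $\varepsilon_1,\dots,\varepsilon_{k-1}$. At least one of $\|A_k\pm B_k\|_{L^2(\rho)}$ is at least $k$. So, given the inputs and the earlier signs, $\|\hat f_{N_k}\|_{L^2(\rho)}\ge k$ with probability at least $1/2$.

By the strong law for bounded martingale differences, this event almost surely occurs for a set of indices $k$ of lower density at least $1/2$. By Fubini's theorem, the same holds almost surely for some fixed sequence of signs. For the resulting target $f$, we obtain $\limsup_n\mathcal E(\hat f_n)=\infty$ almost surely. Fatou's lemma also gives
$$\limsup_{k\to\infty}\Pr\big(\mathcal E(\hat f_{N_k})\ge(k-1)^2\big)\ge\tfrac12,$$
so the error does not tend to zero in probability. ∎
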